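# LMS-2 with dependent inputs: Sharp limits on the step-sizes

Claude

*Autonomous unpublished manuscript*

***Abstract*— LMS-2 is a two-timescale variant of the least mean square (LMS) algorithm. Yao, Bhatnagar and Szepesvári proved its convergence for i.i.d. data and suggested that the result extends to Markov data. We determine how far it extends, for a linear model with bounded inputs, a nonsingular dispersion matrix, and independent i.i.d. noise with six moments. For nonincreasing step-sizes satisfying the usual conditions, LMS-2 converges on every stationary ergodic input if and only if its slower step-size is $O(\log t/t)$. Otherwise, some positive recurrent Markov chain makes its iterates unbounded with probability one, although LMS converges. For the slower step-size $t^{-p}$, $1/2<p<1$, we find the exact condition on the mixing rate. For constant step-sizes $\alpha\ll\beta$ and finite chains with mixing time $\tau$, the worst-case boundary of mean-square stability is $\alpha\beta\tau^2\asymp1$, and it is $\alpha\tau\asymp1$ for reversible chains. The constants depend only on a lower bound for the dispersion matrix.**

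## I. INTRODUCTION

Suppose that $\theta_*\in\mathbb R^d$ is to be learned from the observations
$$y_t=\theta_*'\phi_t+\varepsilon_t,\qquad t=1,2,\ldots,\tag{1}$$
where the noise is i.i.d. and independent of the bounded inputs $\phi_t$, but the inputs may be dependent. LMS and recursive least squares (RLS) tolerate such dependence well. Both are consistent when the inputs are stationary and ergodic and $\Phi=\mathbb E[\phi_t\phi_t']$ is nonsingular.

Yao, Bhatnagar and Szepesvári [15] proposed to imitate RLS at the cost of LMS by the following algorithm, called LMS-2:
$$u_{t+1}=u_t+\beta_t\big(y_t-\phi_t'(\theta_t+u_t)\big)\phi_t,\qquad \theta_{t+1}=\theta_t+\alpha_tu_{t+1}.\tag{2}$$
They proved convergence for i.i.d. data by the two-timescale ordinary differential equation (ODE) method [3]. Their Remark 3 says that independence can be replaced by a Markov assumption, and they leave this extension to future work.

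Much has since been proved about two-timescale algorithms with Markov noise. Karmakar and Bhatnagar [9] obtain convergence assuming bounded iterates, and Mahadevan et al. [12] give conditions that imply boundedness. Kaledin et al. [8] derive finite-time bounds through the Poisson equation. Kwon et al. [10] treat small constant step-sizes under geometric mixing. These results give sufficient conditions. In the negative direction, Borkar et al. [4] exhibit a one-timescale recursion whose second moment diverges, although its iterates converge. Banman et al. [1] show that oscillating inputs can destabilize constant step-size momentum methods by resonance.

Here we ask exactly how much dependence LMS-2 can tolerate. Under the assumptions of Section III, we prove the following matching conditions, which to our knowledge are new.

| Step-sizes | Class of inputs | Condition for success on the whole class |
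|---|---|---|
| Diminishing, nonincreasing | Stationary ergodic | $\alpha_t=O(\log t/t)$ |
| As above, $\alpha_t\propto t^{-p}$, $\frac12<p<1$ | Strong mixing at rate $\psi$ | $\sum_n\psi(n)n^{1/p-2}(\log n)^{-1/p}<\infty$ |
| Constant, $\alpha\ll\beta$ | Finite chains, mixing time $\tau$ | $\alpha\beta\tau^2\lesssim1$ |
| Constant, $\alpha\ll\beta$ | The same, reversible | $\alpha\tau\lesssim1$ |

In the first two rows, success means convergence with probability one (w.p.1), and the conditions are necessary and sufficient. Neither involves the faster step-size. In the last two rows, success means bounded mean-square error, and the conditions are sharp up to constants when $\Phi$ is bounded below. The converses hold already for unit-norm Markov inputs in the plane.

In particular, the Markov extension is false for general positive recurrent chains. It is true for many chains whose mixing coefficients are not even summable.

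## II. THE ALGORITHM IN NEW COORDINATES

Throughout, $\|\phi_t\|\le1$, the step-sizes are nonincreasing and lie in $(0,1]$, and the initial values are arbitrary and deterministic. Put
$$e_t=\theta_t-\theta_*,\qquad w_t=e_t+u_t,\qquad H_t=\phi_t\phi_t',\qquad f_t=\phi_t'w_t.$$
With $v_t=(I-\beta_tH_t)w_t+\beta_t\varepsilon_t\phi_t$, recursion (2) becomes
$$u_{t+1}=v_t-e_t,\qquad e_{t+1}=e_t+\alpha_tu_{t+1},\qquad w_{t+1}=v_t+\alpha_tu_{t+1}.\tag{3}$$

Without the last term of (3), $w_t$ would be the error of LMS and $e_t$ its running average, as in iterate averaging [13]. The ODE method discards this term because $\alpha_t=o(\beta_t)$. However, it feeds $w_t$ back with a positive sign, including in directions that the current inputs do not damp. All our examples exploit this feedback.

Call a trajectory *free* if the noise is set to zero. The state $z_t=(e_t,w_t)$ then obeys $z_{t+1}=G_tz_t$, where
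$$G_t=(I+\alpha_tJ)\operatorname{diag}(I,I-\beta_tH_t),\qquad J=\begin{pmatrix}-I&I\\-I&I\end{pmatrix}.$$
We have $\|J\|=2$, $(J+J')/2=\operatorname{diag}(-I,I)$ and $\|I+\alpha J\|=\alpha+\sqrt{1+\alpha^2}$. Hence $\|G_t\|\le e^{\alpha_t}$. Write $\Psi(t,s)=G_{t-1}\cdots G_s$.

Expanding the squares in (3) gives
$$\|w_{t+1}\|^2-\|e_{t+1}\|^2=\|v_t\|^2-\|e_t\|^2+2\alpha_t\|u_{t+1}\|^2,\tag{4}$$
$$\|z_{t+1}\|^2=(1+2\alpha_t)\|v_t\|^2+(1-2\alpha_t)\|e_t\|^2+2\alpha_t^2\|v_t-e_t\|^2.$$
On a free trajectory, $\beta_tf_t^2\le\|w_t\|^2-\|v_t\|^2\le2\beta_tf_t^2$. Thus, if $\alpha_t\le1/4$,
$$\|z_{t+1}\|^2\le\|z_t\|^2-\beta_tf_t^2-\alpha_t\|e_t\|^2+3\alpha_t\|w_t\|^2.\tag{5}$$

To handle the noise, fix a time $T$ and define an LMS error process by
$$x_T=0,\qquad x_{t+1}=(I-\beta_tH_t)x_t+\beta_t\varepsilon_t\phi_t.$$
By induction, the contribution of $\varepsilon_T,\ldots,\varepsilon_{t-1}$ to $z_t$ is
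$$\zeta(t,T)=(0,x_t)+\sum_{s=T}^{t-1}\alpha_s\Psi(t,s+1)(x_{s+1},x_{s+1}).\tag{6}$$
If the noise has variance $\sigma^2$, then conditionally on all inputs,
$$\operatorname{Cov}(x_t\mid\phi)\preceq\sigma^2\beta_TI.\tag{7}$$
This also follows by induction, since $\beta_T(I-\beta_tH_t)^2+\beta_t^2H_t\preceq\beta_TI$.

## III. THEORY

Our assumptions are as follows.

**Assumption 1** Model (1) holds. The $\varepsilon_t$ are i.i.d. and independent of the inputs, with mean zero, variance $\sigma^2>0$ and a finite sixth moment.

**Assumption 2** The sequence $(\phi_t)_{t\in\mathbb Z}$ is stationary and ergodic, $\|\phi_t\|\le1$, and $\Phi$ is nonsingular.

**Assumption 3(i): Diminishing Step-Sizes** The sequences $\alpha_t,\beta_t\in(0,1]$ are nonincreasing, $\sum_t\alpha_t=\infty$, $\sum_t\beta_t^2<\infty$ and $\alpha_t=o(\beta_t)$.

**Assumption 3(ii): Constant Step-Sizes** We have $\alpha_t=\alpha$ and $\beta_t=\beta$, where $0<\alpha\le\beta\le1$.

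**Remarks:**

1) Assumption 3(i) is the step-size condition of [15] with monotonicity added. That paper also allows a general joint law for $(\phi_t,y_t)$, whereas our positive results need (1).

2) The strong mixing coefficient $\operatorname{mix}(n)$ is the supremum of $|P(U\cap V)-P(U)P(V)|$ over $U\in\sigma(\phi_s,s\le0)$ and $V\in\sigma(\phi_s,s\ge n)$. A *rate* is a nonincreasing function $\psi\ge0$ tending to zero.

3) For $1/2<p<1$, we shall use the condition
$$\sum_{n\ge2}\psi(n)\,n^{1/p-2}(\log n)^{-1/p}<\infty.\tag{8}$$
Grouping terms dyadically shows that (8) is equivalent to $\sum_kc_k\psi(2^k)<\infty$, where $c_k=2^{-k}(2^k/k)^{1/p}$. For $\psi(n)=n^{-q}$, it holds exactly when $p(1+q)\ge1$.

4) A chain has *mixing time at most $\tau$* if its law after $\tau$ steps, from any state, is within $1/4$ of stationarity in total variation. The distance after $k\tau$ or more steps is then at most $2^{-k}$. Every nontrivial eigenvalue has modulus at most $2^{-1/\tau}\le1-1/(2\tau)$ [11, Chapters 4 and 12].

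### A. Convergence Analysis

Let $\mu=\lambda_{\min}(\Phi)/2$. Set $\chi_r=0$ if the sums of $H_s$ over $(r-N,r]$ and over $[r,r+N)$ are both $\succeq\mu NI$. Otherwise set $\chi_r=1$. By the ergodic theorem, we can fix $N$ so that $\mathbb E\chi_r\le1/16$.

**Lemma 1** Under Assumptions 2 and 3(i), there is a constant $K$ such that, for all $s\le t$,
$$\|\Psi(t,s)\|\le K\exp\Big(\sum_{r=s}^{t-1}\alpha_r(2\chi_r-1)\Big).$$

**Proof** Partition time into blocks $[n,n+2N)$. On a block where $\chi\equiv1$, use $\|G_r\|\le e^{\alpha_r}$.

On any other block, $\sum H_r\succeq\mu NI$. The product of the $G_r$ over the block is $I+F+O(\eta_n)$, where
$$F=2N\alpha_nJ-\beta_n\operatorname{diag}\Big(0,\sum H_r\Big),\qquad \eta_n=\beta_n^2+(\alpha_n-\alpha_{n+2N})+(\beta_n-\beta_{n+2N}).$$
For large $n$ we have $\mu\beta_n\ge4\alpha_n$, so $(F+F')/2\preceq-2N\alpha_nI$. Since $\|F\|^2=O(\beta_n^2)$, the product has norm at most
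$$1-2N\alpha_n+O(\eta_n)\le\exp\Big(-\sum\alpha_r+O(\eta_n)\Big).$$
The $\eta_n$ are summable over the blocks. The finitely many early blocks and the two incomplete end blocks contribute a bounded factor. ∎

**Theorem 1** Let Assumptions 1, 2 and 3(i) hold. Then $\theta_t\to\theta_*$ w.p.1 in each of the following cases:

(a) $\alpha_t=O(\log t/t)$;

(b) $\alpha_t=\alpha_1t^{-p}$ with $1/2<p<1$, and $\operatorname{mix}(n)\le\psi(n)$ for a rate satisfying (8).

**Proof** Let $T$ range over the powers of two, and define
$$A(s,t)=\sum_{r=s}^{t-1}\alpha_r,\qquad \Lambda_T=\max_{T\le s\le t\le2T}\sum_{r=s}^{t-1}\big(\chi_r-\tfrac14\big).$$
The ergodic theorem gives $\Lambda_T=o(T)$ w.p.1.

*Step 1: poorly excited stretches are short.* We claim that
$$\alpha_T\Lambda_T=o(\log T)\quad\text{w.p.1}.\tag{9}$$
In case (a) this is immediate. For (b) we use a blocking argument of the kind familiar from strong laws for mixing sequences [2].

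Condition (8) implies $\psi(n)=O(n^{-q})$ for some $q\in(0,1)$. Fix a power of two $R\ge32/q$. Split an interval of length $n$, a large power of two, into $R$ equal pieces. Since $|\operatorname{Cov}(\chi_0,\chi_j)|\le\psi(j-2N)$ for $j>2N$, Chebyshev's inequality shows that the average of $\chi$ on a given piece exceeds $1/8$ with probability $O(n^{-q})$.

If the average on the whole interval exceeds $1/4$, then at least $R/16$ pairwise nonadjacent pieces have averages above $1/8$. The inputs determining these pieces are separated by at least $n/(2R)$. Applying the mixing bound repeatedly, and summing over the choices of pieces, gives
$$P\Big(\frac1n\sum_{r=1}^n\chi_r>\frac14\Big)=O\Big(n^{-2}+\psi\big(n/(2R)\big)\Big).\tag{10}$$

Fix $\delta>0$, and let $n$ be the largest power of two below $\delta T^p\log T$. Split $[T,2T)$ into $T/n$ intervals. If each has average at most $1/4$, then $\Lambda_T\le2n$. Thus $P(\Lambda_T>2n)$ is at most $T/n$ times (10).

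Now $T/n\asymp c_k$ when $n=2^k$, and each $k$ arises from boundedly many $T$. Also $c_{k+1}/c_k$ is bounded and $\sum_kc_k4^{-k}<\infty$. These probabilities are therefore summable by Remark 3. As $\delta$ is arbitrary, the Borel–Cantelli lemma proves (9).

*Step 2: the free dynamics.* Put $b_i=2\alpha_{2^i}\Lambda_{2^i}$. For $s\le t$ with $s\in[2^j,2^{j+1})$ and $t\in[2^k,2^{k+1})$, summation by parts on each dyadic interval gives
$$\sum_{r=s}^{t-1}\alpha_r(2\chi_r-1)\le-\tfrac12A(s,t)+\sum_{i=j}^kb_i.$$
Monotonicity and $\Lambda_T=o(T)$ imply $b_i=o(A(2^{i-1},2^i))$. The terms with $i\ge j+2$ thus sum to at most $A(s,t)/4$ plus a finite random constant. By (9), $b_j+b_{j+1}=o(\log s)$. Lemma 1 now yields a finite random $K'$ with
$$\|\Psi(t,s)\|\le K's^{1/50}e^{-A(s,t)/4}\qquad(s\le t).\tag{11}$$

*Step 3: the noise.* Monotonicity and square summability give $\beta_T=O(T^{-1/2})$. By (7) and the Marcinkiewicz–Zygmund inequality, the process $x$ started at $T$ satisfies $\mathbb E\|x_t\|^6=O(T^{-3/2})$. Hence
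$$P\Big(\max_{T\le t\le2T}\|x_t\|>T^{-1/20}\Big)=O(T^{-1/5}),$$
which is summable over dyadic $T$. Since $\sum_{s<t}\alpha_se^{-A(s+1,t)/4}\le4e^{1/4}$, equations (6) and (11) give
$$\max_{T\le t\le2T}\|\zeta(t,T)\|=O(T^{-3/100})\quad\text{w.p.1}.$$
Finally, for $t\in[2^k,2^{k+1})$,
$$z_t=\Psi(t,1)z_1+\sum_{j<k}\Psi(t,2^{j+1})\zeta(2^{j+1},2^j)+\zeta(t,2^k).$$
The first and last terms tend to zero. The $j$th term of the sum is $O(2^{-j/100})$ uniformly in $t$, and it tends to zero for fixed $j$. Dominated convergence gives $z_t\to0$. ∎

For comparison, we record the standard fact that LMS needs neither (a) nor (b).

**Proposition 1** Under Assumptions 1, 2 and 3(i), LMS with step-sizes $\beta_t$ converges to $\theta_*$ w.p.1.

**Proof** Its error satisfies
$$\mathbb E[\|x_{t+1}\|^2\mid\phi,\varepsilon_1,\ldots,\varepsilon_{t-1}]\le\|x_t\|^2+\sigma^2\beta_t^2,$$
so $\|x_t\|$ converges by the supermartingale theorem. The block expansion of Lemma 1 bounds the norm of the LMS transition matrix by $K\exp(-\frac\mu2\sum_r\beta_r(1-\chi_r))$. This tends to zero by the ergodic theorem and summation by parts. Dominated convergence gives $\mathbb E[\|x_t\|^2\mid\phi]\to0$, so the limit is zero. ∎

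### B. Constant Step-Sizes

**Theorem 2** Let Assumptions 1, 2 and 3(ii) hold. Suppose that $(\phi_t)$ is a finite Markov chain with mixing time at most $\tau$, that $\Phi\succeq\lambda I$, and that $\alpha\le\lambda\beta/168$.

(a) Let $n=2\tau\lceil\log_2(2/\lambda)\rceil$. If $\alpha\beta n^2\le\lambda/168$, then
$$\limsup_{t\to\infty}\mathbb E\|\theta_t-\theta_*\|^2\le100\,d\sigma^2\beta.$$

(b) If the chain is reversible and $\alpha\tau\le\lambda/168$, then $\sup_t\mathbb E\|\theta_t\|^2<\infty$.

Neither part requires $\beta\tau$ to be small.

**Proof** (a) We adapt the window argument for LMS [7], [14]. Put $\nu=\beta/(1+n^2\beta^2)$. Then $\nu n\le1/2$, and the hypotheses give $\alpha\le\lambda\nu/84$. In particular, $\alpha n\le1/168$.

Consider a free trajectory on a window of $n$ steps, relabelled to start at $0$, and condition on the earlier data. By Remark 4, $\mathbb E\sum_{t<n}H_t\succeq(\lambda n/4)I$. Let $V=\|z_0\|^2$ and $F=\beta\sum_{t<n}f_t^2$. On the window, $\|u_{t+1}\|\le\sqrt2\|z_t\|\le2\sqrt V$. Therefore
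$$\|e_t-e_0\|\le2\alpha n\sqrt V,\qquad \|w_t\|\le\|w_0\|+2\alpha n\sqrt V,\tag{12}$$
$$|\phi_t'w_0|\le|f_t|+\sqrt{n\beta F}+2\alpha n\sqrt V.$$
Squaring and summing the last inequality gives
$$\beta\sum_{t<n}(\phi_t'w_0)^2\le3(1+n^2\beta^2)F+12\beta\alpha^2n^3V.$$
Consequently,
$$\mathbb EF\ge\tfrac1{12}\lambda\nu n\|w_0\|^2-2\alpha^2n^2V\ge7\alpha n\|w_0\|^2-2\alpha^2n^2V.$$
By (12), $\|e_t\|^2\ge\|e_0\|^2-4\alpha nV$ and $\|w_t\|^2\le2\|w_0\|^2+8\alpha^2n^2V$. Summing (5), we obtain
$$\mathbb E\|z_n\|^2\le(1-\alpha n+7\alpha^2n^2)V\le(1-\alpha n/2)V.$$

Iterate this bound, using $\|G_t\|\le e^\alpha$ on an incomplete window. Conditionally on the data before $s$, we get
$$\mathbb E\|\Psi(t,s)z\|^2\le2e^{-\alpha(t-s)/2}\|z\|^2.$$
Minkowski's inequality in (6), together with (7), now gives
$$\limsup_t(\mathbb E\|e_t\|^2)^{1/2}\le\frac{2\alpha}{1-e^{-\alpha/4}}\sqrt{d\sigma^2\beta}\le10\sqrt{d\sigma^2\beta}.$$

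(b) Let $\mathsf P$ be the transition operator, and put $R_t(\phi)=\mathbb E[z_{t+1}z_{t+1}'\mid\phi_t=\phi]$. By reversibility, $R_t$ equals $G(\mathsf PR_{t-1})G'$ plus a fixed noise term, where $G$ is evaluated at $\phi$. It suffices to show that $R\mapsto G(\mathsf PR)G'$ is a strict contraction on symmetric matrix functions, in the norm $\|R\|_2^2=\mathbb E\|R(\phi)\|_F^2$.

By (5),
$$G'G\preceq W:=\operatorname{diag}\big((1-\alpha)I,\,(1+3\alpha)I-\beta H\big).$$
Let $M$ be symmetric, with lower $d$ rows $M_w$. Then
$$\|GMG'\|_F^2\le\operatorname{tr}(MWMW)\le\|WM\|_F^2\le(1-\alpha)\|M\|_F^2+10\alpha\|M_w\|_F^2-\beta\|\phi'M_w\|^2.$$
Take $M=\mathsf PR$, and write $R=\bar R+\tilde R$ with $\bar R=\mathbb ER$. With $\gamma=1/(2\tau)$, Remark 4 gives
$$\|M\|_2^2\le\|R\|_2^2-\gamma\|\tilde R\|_2^2,\qquad \|M_w\|_2^2\le\|\bar R_w\|_F^2+\|\tilde R\|_2^2,$$
$$\mathbb E\|\phi'M_w\|^2\ge\tfrac\lambda2\|\bar R_w\|_F^2-\|\tilde R\|_2^2.$$
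In the negative term, replace $\beta$ by $\nu'=\min(\beta,\gamma/4)$. The hypotheses imply $10\alpha\le\lambda\nu'/2$ and $10\alpha+\nu'\le(1-\alpha)\gamma$. Hence $\|GMG'\|_2^2\le(1-\alpha)\|R\|_2^2$. ∎

## IV. COUNTEREXAMPLES

Given the inputs, $\theta_t$ is affine in the noise. Let $g(t,s)$ be the coefficient of $\varepsilon_s$ in $\theta_t$. It is the $e$-component of the free trajectory started at time $s+1$ from $(e,u)=\beta_s(\alpha_s\phi_s,\phi_s)$.

**Lemma 2** Let Assumption 1 hold, and fix the inputs and a number $\rho\ge1$. If
$$\limsup_{s\to\infty}\ \sup_t\rho^{-t}\|g(t,s)\|=\infty,$$
then $\limsup_t\rho^{-t}\|\theta_t\|=\infty$ w.p.1.

**Proof** Let $\mathcal E$ be the set of noise sequences for which $\sup_t\rho^{-t}\|\theta_t\|\le M$. Obtain $\varepsilon^{(s)}$ from $\varepsilon$ by resampling its $s$th entry. Approximating $\mathcal E$ by a cylinder set shows that
$$P(\varepsilon\in\mathcal E,\ \varepsilon^{(s)}\notin\mathcal E)\to0\quad\text{as }s\to\infty.$$
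The noise is nondegenerate, so some $c>0$ satisfies $P(|\varepsilon_1-x|\ge c)\ge c$ for all real $x$. Whenever $\sup_t\rho^{-t}\|g(t,s)\|>2M/c$, the displayed probability is at least $cP(\mathcal E)$. Thus $P(\mathcal E)=0$ for every $M$. ∎

### A. A Problem with Two Input Directions

Let $a=(1,0)'$ and $b=(0,1)'$. When the inputs take these two values, the coordinates decouple. A *cycle* is a run of $b$'s with $A:=\sum\alpha_t\ge6$, followed by a run of $a$'s with $\sum\alpha_t\le1/100$ and $\sum\beta_t\ge4$.

**Lemma 3** Let $(e,u)$ be the first coordinates of a free trajectory before a cycle, and $(e^+,u^+)$ those after it. If $|e|\le2|u|$, then
$$|e^+|\le2|u^+|,\qquad \min(|e^+|,|u^+|)\ge A|u|/2.$$

**Proof** During the $b$'s, $u$ stays fixed and $e$ moves to $\tilde e=e+Au$. Thus $|\tilde e|\ge(A-2)|u|\ge4|u|$, and the pair $(e,w)$ now has norm at most $2|\tilde e|$.

During the $a$'s, the transition matrix of $(e,w)$ differs from $\operatorname{diag}(1,0)$ in norm by at most
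$$\prod(1+2\alpha_t)-1+\prod(1-\beta_t)\le e^{0.02}-1+e^{-4}<1/20.$$
Hence $|e^+-\tilde e|$ and $|w^+|$ are at most $|\tilde e|/10$. It follows that $0.9|\tilde e|\le|e^+|\le1.1|\tilde e|$ and $|u^+|\ge0.8|\tilde e|$. Finally, $0.8(A-2)\ge A/2$. ∎

About $\log t$ cycles, each of length about $1/\alpha_t$, can therefore turn one noise sample into a large error. This explains the logarithms in Theorem 1.

**Theorem 3** Let Assumptions 1 and 3(i) hold. Suppose that either

(a) $\limsup_t t\alpha_t/\log t=\infty$, or

(b) $\alpha_t=\alpha_1t^{-p}$ with $1/2<p<1$, and $\psi$ is a rate violating (8).

Then there is a stationary, irreducible, aperiodic, positive recurrent Markov chain $(\phi_t)$ on a countable subset of the unit circle, with $\Phi$ nonsingular, such that
$$\limsup_{t\to\infty}\|\theta_t\|=\infty\quad\text{w.p.1}.$$
In case (b), the chain also satisfies $\operatorname{mix}(n)\le\psi(n)$ for all $n\ge1$.

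**Proof** *Step 1: an amplifying word.* Put $L(T)=20\log T/\alpha_{4T}$. Call $T$ *admissible* if $\alpha_T\le4\alpha_{4T}$ and $L(T)\le T$. Let the word $\mathcal W_T$ consist of one $a$ followed by $\lceil2\log T\rceil$ repetitions of
$$b^{\lceil6/\alpha_{4T}\rceil}\,a^{\lfloor1/(100\alpha_T)\rfloor}.$$
For large admissible $T$, its length is at most $L(T)$.

Suppose that the inputs spell this word from a time $s\in[T,2T)$. On each repeated run of $a$'s, $\sum\beta_t\ge\beta_{4T}/(800\alpha_{4T})$, which exceeds $4$ for large $T$. Every repetition is thus a cycle. By Lemma 3, at the end of the word,
$$\|g(t,s)\|\ge\beta_s3^{2\log T}\ge\alpha_{4T}T^2\ge2T.$$
There are finitely many such $s$. By continuity, some $\delta_T>0$ ensures $\|g(t,s)\|\ge T$ whenever each input is within $\delta_T$ of its prescribed letter.

*Step 2: the chain.* Suppose that we have large admissible times with $T_{k+1}\ge2T_k$, nondecreasing integers $\ell_k\ge L(T_k)$, and numbers $m_k\ge0$ such that
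$$\sum_km_k\le\tfrac12,\qquad \sum_km_kT_k/\ell_k=\infty.\tag{13}$$
We use an infinite-server queue, a standard model of long-range dependence [5]. Independently at each integer time, launch at most one job, of type $k$ with probability $m_k/\ell_k$. Such a job is active for $\ell_k$ steps, including its launch time.

Let $X_t$ list the types and ages of the active jobs. Its expected size is $\sum m_k$, so it is a stationary Markov chain on a countable set. Keep the states of positive probability, which are all positive recurrent. Each leads to the empty state, which has a self-loop. The chain is therefore irreducible and aperiodic.

Assign pairwise nonparallel unit vectors to the states, subject to one rule. If a state has a unique job of highest type $k$, and this job is in its $j$th step with $j\le|\mathcal W_{T_k}|$, its vector must lie within $\delta_{T_k}$ of the $j$th letter of $\mathcal W_{T_k}$. Let $\phi_t$ be the vector assigned to $X_t$. The assignment is injective, so $(\phi_t)$ is itself a Markov chain with the same properties. It takes nonparallel values, so $\Phi$ is nonsingular.

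Deleting the jobs launched at times $\le0$ makes the future independent of the past. It changes the states from time $n$ onward only if a deleted job is active at time $n$. Hence
$$\operatorname{mix}(n)\le\sum_k\frac{m_k}{\ell_k}(\ell_k-n)^+\le\sum_{k:\ell_k>n}m_k.\tag{14}$$

*Step 3: the words occur infinitely often.* For $s\in[T_k,2T_k)$, let $U_s$ be the event that a job of type $k$ is launched at $s$. These events are independent, and $\sum_sP(U_s)=\infty$ by (13).

Let $C_s$ be the event that a job of type at least $k$, launched at another time, is active somewhere in $[s,s+\ell_k)$. It is independent of $U_s$, and $P(C_s)\le2\sum_{j\ge k}m_j\to0$.

Given $M$ and $n$, choose finitely many times $s\ge n$ with $\sum P(U_s)\in[M,M+1]$. The probability that none of the events $U_s\setminus C_s$ occurs is at most
$$e^{-M}+(M+1)\sup_{s\ge n}P(C_s).$$
Letting $n$ and then $M$ tend to infinity shows that infinitely many of them occur w.p.1. On each, Step 1 gives $\sup_t\|g(t,s)\|\ge T_k$. Lemma 2 with $\rho=1$ proves that the iterates are unbounded.

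*Step 4: the parameters.* In case (a), monotonicity shows that $r_j=4^j\alpha_{4^j}/j$ is unbounded. If $r_{j+1}$ is a record value and $T=4^j$, then $\alpha_T\le4\alpha_{4T}$. Along these records, $T/L(T)\to\infty$. Choose a subsequence $T_k$ such that $\ell_k=\lceil L(T_k)\rceil$ satisfies $T_k/\ell_k\ge4^k$. Then $m_k=4^{-k}$ satisfies (13).

In case (b), use the indices $k\ge k_0$ and put
$$\ell_k=2^k,\qquad T_k=\lfloor c(2^k/k)^{1/p}\rfloor,\qquad m_k=\psi(2^k)-\psi(2^{k+1}).$$
For small $c$ and large $k_0$, the times are admissible, $T_{k+1}\ge2T_k$, $L(T_k)\le\ell_k$ and $\sum m_k\le1/2$. The sequence $c_k$ grows geometrically, so
$$\infty=\sum_{k\ge k_0}c_k\psi(2^k)=\sum_{j\ge k_0}m_j\sum_{k=k_0}^jc_k\le C\sum_{j\ge k_0}m_jc_j.$$
Since $T_k/\ell_k\asymp c_k$, this proves (13). By telescoping, (14) is at most $\psi(n)$. ∎

### B. Slowly Turning Inputs

Persistent excitation is the classical guarantee of stability for LMS. For LMS-2 with constant step-sizes, it forces divergence if the input also turns slowly enough.

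**Theorem 4** Let Assumptions 1 and 3(ii) hold, with $d\ge2$ and $\alpha\le\beta/6$. Let $(\phi_t)$ be any sequence of unit vectors such that, for some $\lambda>0$ and all $t$,
$$\sum_{s=t}^{t+n-1}H_s\succeq\lambda nI,\qquad \|\phi_{t+1}-\phi_t\|\le\omega.$$
If $(1+\alpha^2n^2)\omega^2\le\lambda\alpha\beta/144$, then for some $\rho>1$,
$$\limsup_{t\to\infty}\rho^{-t}\|\theta_t\|=\infty\quad\text{w.p.1}.$$

For example, this covers the sinusoid $\phi_t=(\cos(2\pi t/n),\sin(2\pi t/n))'$ whenever $\beta/\alpha$ and $\alpha\beta n^2$ exceed an absolute constant.

**Proof** Following Chetaev's method, we find an indefinite quadratic form that grows along free trajectories. Put
$$Q_t=\|w_t\|^2-\|e_t\|^2-3f_t^2.$$
By (3), $f_{t+1}=(1-\beta)f_t+r_t$, where $|r_t|\le\alpha\|u_{t+1}\|+\omega\|w_{t+1}\|$. Convexity gives $f_{t+1}^2\le(1-\beta)f_t^2+r_t^2/\beta$. Combining this with (4) and $\alpha\le\beta/6$, we obtain
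$$Q_{t+1}-Q_t\ge\alpha\big(f_t^2+\|u_{t+1}\|^2\big)-\frac{6\omega^2}{\beta}\|w_{t+1}\|^2.\tag{15}$$

Take a window of $n$ steps, relabelled to start at $0$. Set
$$D=\sum_{t<n}\big(f_t^2+\|u_{t+1}\|^2\big),\qquad \kappa=1+\alpha^2n^2.$$
For $t\le n$ we have $\|e_t-e_0\|^2\le\alpha^2nD$. Also,
$$\phi_t'e_0=(1-\beta)f_t-\phi_t'u_{t+1}-\phi_t'(e_t-e_0).$$
Squaring, summing and using excitation gives $\lambda n\|e_0\|^2\le3\kappa D$. Next,
$$w_{t+1}=e_0+(e_{t+1}-e_0)+u_{t+1},\qquad w_0=e_0+u_1+\beta f_0\phi_0.$$
Since $\lambda\le1$, both $\sum_{t<n}\|w_{t+1}\|^2$ and $\|w_0\|^2$ are at most $12\kappa D/\lambda$. Summing (15) therefore yields
$$Q_n-Q_0\ge\Big(\alpha-\frac{72\kappa\omega^2}{\lambda\beta}\Big)D\ge\frac{\alpha D}2\ge\frac{\lambda\alpha}{24\kappa}Q_0.$$

Choose $\rho>1$ with $\rho^{2n}<1+\lambda\alpha/(24\kappa)$. On every free trajectory that reaches $Q>0$, the sequence $\rho^{-t}\|w_t\|$ is unbounded. So is $\rho^{-t}\|e_t\|$, because $u_{t+1}=(e_{t+1}-e_t)/\alpha$. States with $Q_t>0$ exist at every time: take $e_t=0$ and $0\ne w_t\perp\phi_t$.

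It remains to show that the noise excites such a trajectory. Start from zero at any time $s_0$, and regard the noise values as controls. Then $h_s=\beta(\varepsilon_s-f_s)$ can be chosen freely, and
$$u_t=\sum_{s=s_0}^{t-1}h_s\phi_s,\qquad e_t=\alpha\sum_{s=s_0}^{t-1}(t-s)h_s\phi_s.$$
The vectors $(\phi_s,s\phi_s)$, $s\ge s_0$, span $\mathbb R^{2d}$. Indeed, if $\phi_s'(\xi+s\eta)=0$ for all these $s$, then $\phi_s'\eta\to0$. Excitation forces $\eta=0$, and then $\xi=0$.

Thus, at some finite time, every state is reachable, including one with $Q>0$. By linearity, some $s\ge s_0$ has $\sup_t\rho^{-t}\|g(t,s)\|=\infty$. Since $s_0$ is arbitrary, Lemma 2 applies. ∎

### C. Finite Markov Chains

We can now show that both parts of Theorem 2 are sharp up to constants.

**Theorem 5** There are absolute constants $c,C>0$ with the following property. Let Assumptions 1 and 3(ii) hold, let $\alpha\le c\beta$, and let $\tau$ be a positive integer.

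(a) If $\alpha\beta\tau^2\ge C$, there is a finite Markov chain of inputs for which the conclusion of Theorem 4 holds. In particular, $\sup_t\mathbb E\|\theta_t\|^2=\infty$.

(b) If $\alpha\tau\ge C$, there is a reversible two-state chain of inputs for which $\sup_t\mathbb E\|\theta_t\|^2=\infty$.

Both chains are stationary, lie on the unit circle and depend only on $\tau$. They have $\Phi=I/2$ and mixing time at most $\tau$.

**Proof** (a) We need a chain that turns smoothly but mixes within a bounded number of turns. We use a variant of the lifted walk of Diaconis, Holmes and Neal [6].

Let $n=\lfloor\tau/336\rfloor$, which is at least $10$ if $C$ is large. The states are $(x,h)\in\mathbb Z_n\times\{1,2\}$. At each step, the speed $h$ is resampled uniformly with probability $1/n$, and then $x$ advances by $h$. The input is the unit vector with angle $2\pi(x+h/2)/n$. This labelling is injective. The stationary law is uniform, so $\Phi=I/2$.

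Fix an initial state and a target state. Consider paths of length $3n$ with exactly three resamplings, at times $i\in[1,n]$, $j\in(n,2n]$ and $k\in(2n,3n]$. Require the new speeds to be $1$, $2$ and the target speed. For each $(i,k)$, exactly one $j$ gives the target position. The transition probability is thus at least
$$n^2(2n)^{-3}(1-1/n)^{3n-3}\ge\frac{e^{-3}}4\cdot\frac1{2n}.$$
Since $(1-e^{-3}/4)^{112}<1/4$, the mixing time is at most $336n\le\tau$.

On every path, the angle advances by between $\pi/n$ and $5\pi/n$ per step. For any unit vector $\xi$, any $2n$ consecutive inputs therefore cross an arc of length $\pi/2$ on which $(\xi'\phi)^2\ge1/2$. At least $\lfloor n/10\rfloor\ge n/20$ of them lie in that arc. Theorem 4 applies to every path, with window $2n$, $\lambda=1/80$ and $\omega=5\pi/n$, once $c$ is small and $C$ is large. A bounded second moment would imply $\sum_t\rho^{-2t}\|\theta_t\|^2<\infty$ w.p.1, so the second moment is unbounded.

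(b) Let the input switch between $a$ and $b$ with probability $1/\tau$ at each step. Its mixing time is at most $\tau$. The event $\{\phi_1=a,\phi_2=b\}$ has probability $1/(2\tau)$, and the subsequent run lengths are independent and geometric.

A run of $b$'s has length in $[\tau,2\tau]$ with probability at least $e^{-1}-e^{-2}>1/5$. A run of $a$'s has length in $[1/(200\alpha),1/(100\alpha)]$ with probability at least $1/(1100\alpha\tau)$. For $c\le1/800$ and $C\ge6$, two such runs form a cycle with $A\ge\alpha\tau$ and length at most $3\tau$. Applying Lemma 3 to $k$ successive cycles gives
$$\sum_{t\le3k\tau+2}\mathbb E\|g(t,1)\|^2\ge\frac{\beta^2}{2\tau}\left(\frac{(\alpha\tau/2)^2}{5500\,\alpha\tau}\right)^k\ge\frac{\beta^2}{2\tau}\,2^k$$
when $C\ge44000$. Since $\mathbb E\|\theta_t\|^2\ge\sigma^2\mathbb E\|g(t,1)\|^2$, the claim follows. ∎

## V. CONCLUSIONS

In model (1), LMS-2 tolerates less dependence than LMS, and the difference is invisible in its limiting ODEs. To see this, multiply $u_{t+1}$ by $1-\alpha_t$ after updating $\theta_t$. Both ODEs are unchanged, but the last term of (3) disappears. The algorithm becomes averaged LMS, which by Proposition 1 converges on all the inputs of Theorem 3.

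Separating the timescales further can also do harm. Take the chain of Theorem 5(a) with large $\tau$, and let $\alpha=\tau^{-3/2}$. LMS-2 is then mean-square stable for $\beta=1/\tau$ and diverges for $\beta=1$.

The conditions for diminishing step-sizes are exact, while the constants in Theorems 2, 4 and 5 have not been optimized. Our positive results use the independence of the noise. Finding the corresponding boundaries when the noise is itself dependent remains open.

## REFERENCES

[1] K. Banman, L. Peet-Pare, N. Hegde, A. Fyshe, and M. White. Resonance in weight space: Covariate shift can drive divergence of SGD with momentum. In *ICLR*, 2022.

[2] H. Berbee. Convergence rates in the strong law for bounded mixing sequences. *Probability Theory and Related Fields*, 74, 1987.

[3] V. S. Borkar. Stochastic approximation with two time scales. *Systems & Control Letters*, 29, 1997.

[4] V. Borkar, S. Chen, A. Devraj, I. Kontoyiannis, and S. Meyn. The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning. arXiv:2110.14427.

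[5] D. R. Cox. Long-range dependence: A review. In *Statistics: An Appraisal*. Iowa State University Press, 1984.

[6] P. Diaconis, S. Holmes, and R. M. Neal. Analysis of a nonreversible Markov chain sampler. *The Annals of Applied Probability*, 10, 2000.

[7] L. Guo. Stability of recursive stochastic tracking algorithms. *SIAM Journal on Control and Optimization*, 32, 1994.

[8] M. Kaledin, E. Moulines, A. Naumov, V. Tadic, and H.-T. Wai. Finite time analysis of linear two-timescale stochastic approximation with Markovian noise. In *COLT*, 2020.

[9] P. Karmakar and S. Bhatnagar. Two time-scale stochastic approximation with controlled Markov noise and off-policy temporal-difference learning. *Mathematics of Operations Research*, 43, 2018.

[10] J. Kwon, L. Dotson, Y. Chen, and Q. Xie. Two-timescale linear stochastic approximation: Constant stepsizes go a long way. arXiv:2410.13067, 2024.

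[11] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*. American Mathematical Society, second edition, 2017.

[12] V. Mahadevan, C. Chen, S. D. Liu, and S. Zhang. Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning. arXiv:2605.31172, 2026.

[13] B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30, 1992.

[14] M. M. Sondhi and D. Mitra. New results on the performance of a well-known class of adaptive filters. *Proceedings of the IEEE*, 64, 1976.

[15] H. Yao, S. Bhatnagar, and Cs. Szepesvári. LMS-2: Towards an algorithm that is as cheap as LMS and almost as efficient as RLS. In *Proceedings of the 48th IEEE Conference on Decision and Control*, 2009.
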